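# Bidirectional Compression through an Averaging Master: Tight Bounds for Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compressed L2GD algorithm of Bergou, Burlachenko, Dutta and Richtárik (2022), a master averages the compressed messages of $n$ devices, compresses the average, and broadcasts it. With a constant stepsize, the algorithm reaches only a neighborhood of the solution. We determine how much can be gained by redesigning the devices while keeping this master. Let the compression variances be $\omega,\omega_M\ge1$, the losses $\mu$-strongly convex, the personalization penalty $\lambda\le(n-1)\mu$, and the root mean square norm of the optimal models at most $D$. The optimal number of rounds for a small mean squared error $\epsilon$ is

$$\Theta\left(n\,\omega\,\omega_M\log\left(1+\frac{\lambda^2D^2}{n^2\mu^2\epsilon}\right)\right).$$

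The lower bound holds in high dimension for arbitrary nonlinear, randomized devices whose messages have a bounded exponent range. Linear convergence is therefore possible, but it slows down in proportion to the number of devices and to the product of the two variances. We also find the leading constant, and we show that the slowdown in $n$ persists for unrestricted real messages in every dimension $d\ge5$.

## I. Introduction

Federated learning (FL) trains models on data that stay on many devices. Communication is often its main cost, so messages are compressed on the way to the master and on the way back. The simplest master for this purpose averages what it receives and compresses the result. It stores nothing between rounds.

Compression adds noise, and devices have many ways to counter it, including error feedback, control variates, momentum and local training. We ask how far such techniques can go when the master only averages.

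### A. Personalized FL with an averaging master

Hanzely and Richtárik [2] train one model $x_i\in\mathbb R^d$ per device by solving

$$\min_{x\in\mathbb R^{nd}}\ \frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,\qquad \bar x=\frac1n\sum_{i=1}^nx_i. \tag{1}$$

Bergou et al. [1] added bidirectional compression to the L2GD algorithm of [2]. In each communication round, device $i$ chooses a message $m_i$, and all devices receive

$$Y=\mathcal C_M(\bar y),\qquad \bar y=\frac1n\sum_{i=1}^n\mathcal C_i(m_i). \tag{2}$$

The compressors are unbiased, with relative variance $\omega$ at the devices and $\omega_M$ at the master.

In [1], the message is the local model. Theorem 1 of [1] gives linear convergence to a neighborhood whose size is proportional to the stepsize. With aggregation probability $1/2$ and a tuned stepsize, the resulting bound on the number of rounds has leading term

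$$\frac{\omega\,\omega_M\,\lambda^2D^2}{\mu^2\epsilon} \tag{3}$$

for $\omega,\omega_M\ge1$, up to a logarithm.

**The obstacle.** A device sees its own compression error and can correct it later. The master's error is seen only by the master, which forgets it. This error scales with $\|\bar y\|$, and $\bar y$ contains the uplink noise of every device that transmits. Each transmitting device thus raises the noise for all the others. We show that the devices must share about $d/(2\omega\omega_M)$ nats per round, even though they need only an average of their data.

### B. Contributions

(*i*) **A lower bound for device-side modifications.** Theorem 1 bounds the error of every method that communicates through (2) with a bounded exponent range, in high dimension. There is no linear-span assumption and no limit on local memory or computation.

(*ii*) **Optimal rate and communication.** Algorithm 1 matches the bound up to absolute constants (Theorem 4). At moderate accuracy, (3) can be improved by a factor of order $n$ and no more. At high accuracy, the optimum is $(1+o(1))\,n\omega\omega_M\log(1/\epsilon)$ as $n,\omega,\omega_M$ grow (Theorem 5).

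(*iii*) **A separation.** For $\lambda=O(\mu)$, a master with memory needs only $O((\omega+\omega_M)\log(1/\epsilon))$ rounds [6]. An averaging master is slower by a factor of order at least $n\min\{\omega,\omega_M\}$. The factor $n$ also disappears if either direction is left uncompressed.

(*iv*) **Robustness.** With unrestricted real messages and any $d\ge5$, high accuracy still takes $\Omega(n\omega_M)$ rounds (Theorem 2). For linear methods, the full lower bound holds with ordinary Rand-$k$ sparsification in any dimension (Corollary 1).

## II. Related Work

Hanzely et al. [3] determined the communication complexity of (1) without compression. For uplink compression, DIANA [4] obtains linear convergence by learning gradient shifts.

Artemis [5], EF21-P + DIANA [6], 2Direction [7] and BiCoLoR [8] converge linearly under bidirectional compression, and all keep state at the master. Condat et al. [8, §3] remark that broadcasting the compressed average would break the invariant on which their dual variables rely. Our results show that this difficulty is inherent and determine its cost.

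Philippenko and Dieuleveut [5] bound the limiting error of their own algorithms from below. Huang et al. [9] and He et al. [10] prove lower bounds for classes of algorithms against worst-case compressors, and we follow that convention. The closest result is the bound $\Omega((\omega+(1+\omega/\sqrt n)\sqrt{L/\mu})\log(1/\epsilon))$ of [10], for linear-spanning methods on $L$-smooth losses. Tyurin [11] limits the benefit of additional workers in nonconvex problems, and Alistarh and Korhonen [12] bound the total number of bits. None of these bounds forces the number of rounds to grow with $n$.

Our proofs adapt known tools. Bounding the information about one sender given all the others is standard for multiple-access channels with feedback [13], [14]. Small-ball forms of Fano's inequality are used for distributed computation in [15]. The new step is an information budget for channel (2), which has no power constraint and whose noise is generated by the messages themselves. Algorithm 1 combines DIANA shifts, sampling as in SAGA [16], zero-sum control variates as in ProxSkip [17], and the proximal form of (1) used in [3], [18].

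## III. Background and Preliminaries

**Notation.** Throughout, $n\ge2$, $\lambda,\mu>0$, and $x^*$ solves (1). We set

$$\kappa=1+\frac\lambda\mu,\qquad q=\frac{\lambda}{\lambda+\mu},\qquad\theta=\min\Big\{1,\frac\kappa n\Big\},\qquad V=(1+\omega)(1+\omega_M),\qquad N=nV.$$

We write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. For $S\subseteq[n]$, $a_S$ denotes $(a_i)_{i\in S}$ and $a_{-S}$ denotes the remaining vectors. The letters $c,c',c_0$ denote absolute constants in $(0,1)$.

**Proximal form.** For $\mu$-strongly convex $f_i$, define

$$\operatorname{prox}_i(z)=\arg\min_x\Big\{f_i(x)+\frac\lambda2\|x-z\|^2\Big\},\qquad R_i(z)=z-\operatorname{prox}_i(z),\qquad R=\frac1n\sum_iR_i.$$

Put $z^*=\bar x^*$. The optimality conditions of (1) give $x_i^*=\operatorname{prox}_i(z^*)$. The vectors $h_i^*=R_i(z^*)=\bar x^*-x_i^*$ sum to zero, and

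$$\|z^*\|^2+\frac1n\sum_i\|h_i^*\|^2=\frac1n\|x^*\|^2. \tag{4}$$

It is standard that $\operatorname{prox}_i$ is $q$-Lipschitz and $R_i$ is firmly nonexpansive. Consequently, $G(z)=\langle R(z),z-z^*\rangle$ satisfies

$$\frac{\|z-z^*\|^2}{\kappa}\le G(z)\le\|z-z^*\|^2,\qquad \|R(z)\|^2\le\frac1n\sum_i\|R_i(z)-h_i^*\|^2\le G(z). \tag{5}$$

## IV. Relay Methods

### A. Compressed communication

A *relay method* with $T$ rounds works as follows. The devices share a random seed, independent of the losses and compressors, that contains all their coins. In round $t$, device $i$ chooses $m_i^t\in\mathbb R^d$ as an arbitrary measurable function of $f_i$, the seed, its own earlier compressed messages, and the earlier broadcasts. The master then broadcasts $Y^t$ as in (2). After round $T$, device $i$ computes an output $\hat x_i$ from the same kind of information.

Compressed L2GD has this form, with its local steps taking place between rounds. As printed, a repeated aggregation step in [1, Algorithm 1] uses the exact average, which the devices have not received. We read that step as reusing the last broadcast.

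A method has *range* $B$ if, for some fixed $r>0$, every nonzero message satisfies $r\le\|m_i^t\|\le2^Br$. This prevents a device from writing unlimited information into an exponent. Mantissas remain unrestricted. Double-precision vectors have $B\le2100+\frac12\log_2d$, and only $\log B$ enters our results.

### B. The Algorithm

Algorithm 1 uses a coin to choose between two kinds of rounds. A *joint* round moves a common estimate $z$ of $\bar x^*$. In a *solo* round, one device transmits, so everyone can attribute the broadcast to it. The devices then update their shifts $h_i$ while keeping $\sum_ih_i=0$ exactly.

> **Algorithm 1: Relay method with solo rounds**
>
> **Input:** probabilities $p_t$ and stepsizes $\gamma_t$. Each device $i$ stores $z=0$ and $h_i=0$.
>
> **For** $t=0,\dots,T-1$, draw a shared coin.
>
> - **With probability $p_t$ (joint round):** every device sends $m_i=R_i(z)-h_i$. On receiving $Y$, it sets $z\leftarrow z-\gamma_tY$.
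> - **Otherwise (solo round):** draw a shared uniform $j\in[n]$. Device $j$ sends $m_j=n(R_j(z)-h_j)$ and the others send $0$. On receiving $Y$, every device sets $h_i\leftarrow h_i+(\mathbf 1_{\{i=j\}}-1/n)\,Y/V$.
>
> **Output:** $\hat x_i=\operatorname{prox}_i(z)$.

## V. Complexity Analysis

This section states the bounds. All proofs are in the Appendix.

### A. Assumptions

**Assumption 1.** For every $x$, we have $\mathbb E\,\mathcal C_i(x)=x$ and $\mathbb E\|\mathcal C_i(x)-x\|^2\le\omega\|x\|^2$. The same holds for $\mathcal C_M$ with $\omega_M$. Each call uses fresh independent randomness, drawn after its input is chosen.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and $\frac1n\|x^*\|^2\le D^2$.

The *error* of a method, denoted $\mathrm{Err}$, is the supremum of $\frac1n\mathbb E\|\hat x-x^*\|^2$ under these assumptions. The lower bounds use quadratics with Hessian $\mu I_d$, so assuming smoothness would not weaken them. Their compressors are fixed in advance, and the method may know their distributions.

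### B. Auxiliary results

**The hard instance.** Fix $\eta\in(0,1]$, and put $v^2=\eta D^2/8$ and $s=n\theta v$. Draw independent vectors $a_1,\dots,a_n\sim\mathcal N(0,s^2I_d/d)$ and $U\sim\mathcal N(0,v^2I_d/d)$. With the offset $o=\bar a+U$, let $f_i(x)=\frac\mu2\|x-a_i+o\|^2$. Then

$$x_i^*=(1-q)a_i+q\bar a-o=\frac{a_i-\bar a}{\kappa}-U. \tag{6}$$

Since $s\le\kappa v$, we have $\frac1n\mathbb E\|x^*\|^2\le2v^2$. By Markov's inequality, Assumption 2 fails with probability at most $\eta/4$.

**The hard compressors.** Let $\nu(x)$ be the largest integer power of $e^\eta$ not exceeding $\|x\|^2$, with $\nu(0)=0$. For fresh standard Gaussian vectors $g_0,\dots,g_n$, set

$$\mathcal C_i(x)=x+\sqrt{\omega\,\nu(x)/d}\;g_i,\qquad\mathcal C_M(x)=x+\sqrt{\omega_M\,\nu(x)/d}\;g_0. \tag{7}$$

These satisfy Assumption 1. The *transcript* $Z$ consists of $o$ and, for every round, the values $(\nu(m_j))_{j}$, $(g_j)_{j\ge1}$, $\nu(\bar y)$ and $Y$. For a fixed seed, everything device $j$ knows is a function of $a_j$ and the transcript so far.

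Our main lemma bounds what the transcript reveals about a typical device. One term comes from the offset and the other from the $T$ rounds.

**Lemma 1 (Information budget).** *Let $\omega,\omega_M>0$ and $\tau=T/(n\omega\omega_M)$. Suppose that*

$$d\ge\frac{6+4n\omega\omega_M\beta}{\eta},\qquad\beta=1+\log\Big(3+\frac{2B}\eta\Big)+\log\Big(3+\frac2\eta\log\Big(3+\frac{3n}\omega\Big)\Big). \tag{8}$$

*Run a relay method of range $B$, with any fixed seed, on the hard instance with compressors (7). Then*

$$\frac1n\sum_{i=1}^n\mathsf I(a_i;Z\mid a_{-i})\le\frac d2\big(\theta^2+e^{3\eta}\tau\big).$$

The next lemma, a standard form of Fano's inequality, converts information into estimation error.

**Lemma 2.** *Let $d\ge5$, $\eta\in(0,1]$ and $\mathrm{KL}(P\|Q)\le J$. Suppose that under $Q$, conditionally on some variables that determine $\hat W$, the vector $W$ is Gaussian with covariance $\sigma^2I_d/d$. Then*

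$$P\Big(\|\hat W-W\|^2>\sigma^2e^{-2-2(1+\eta)J/d}\Big)\ge\frac\eta2.$$

For Algorithm 1, let $u_t$, $\Delta_t$ and $G_t$ be the expectations of $\|z-z^*\|^2$, $\frac1n\sum_i\|h_i-h_i^*\|^2$ and $G(z)$ after $t$ rounds. By (4), $u_0,\Delta_0\le D^2$. The mean squared error of the output is at most $q^2u_T$. Put

$$b=\frac{2\omega(1+\omega_M)}n,\qquad A=1+\omega_M+b.$$

**Lemma 3.** *A round of Algorithm 1 with parameters $p,\gamma$ satisfies*

$$u_{t+1}\le u_t-p\gamma(2-\gamma A)G_t+p\gamma^2b\,\Delta_t,\qquad\Delta_{t+1}\le\Delta_t+\frac{1-p}N(G_t-\Delta_t).$$

The last lemma places the upper bounds in the same class of methods as the lower bound.

**Lemma 4 (Finite range).** *Let $\epsilon,\Gamma>0$, and consider a $T$-round relay method defined in every dimension. Suppose that for every $d$ and $\rho\in[0,1]$, when the uplink variance bound is relaxed to $\omega\|x\|^2+\rho$, the error is at most $\epsilon+\Gamma\rho$ and all messages satisfy $\mathbb E\|m_i^t\|^2\le\Gamma$. Then some $T$-round relay method has error at most $2\epsilon$ and a finite range independent of $d$. This also holds for any subclass of the losses.*

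### C. Main results

**Theorem 1 (Lower bound).** *Let $\omega,\omega_M>0$ and $\eta\in(0,1]$, and let $d$ satisfy (8). Every $T$-round relay method of range $B$ has*

$$\mathrm{Err}\ge c\,\eta^2q^2D^2\,\frac{\theta^2}{\theta^2+1/n+\tau}\,\exp\big(-e^{4\eta}\tau\big),\qquad\tau=\frac{T}{n\omega\omega_M}. \tag{9}$$

Call a method *linear* if, on losses $\frac\mu2\|x-a_i\|^2$, each message and output of device $i$ is a linear combination of $a_i$, its earlier compressed messages, and the earlier broadcasts. The coefficients must be bounded scalars that depend only on the seed. This allows local steps, momentum, error feedback and control variates, started from zero.

**Corollary 1 (Random sparsification).** *Fix any dimension and any compressors that attain the variance bounds of Assumption 1 with equality, such as Rand-$k$. With these compressors, the worst-case error of every linear method is at least half the right side of (9).*

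The growth in $n$ requires neither a large dimension nor a finite range.

**Theorem 2 (Unrestricted messages).** *Let $d\ge5$ and $\omega,\omega_M\ge1$. Every relay method with $T\le n\omega_M/512$ rounds has $\mathrm{Err}\ge c\,q^2\theta^2D^2$.*

**Theorem 3 (Upper bound).** *Let $\omega,\omega_M\ge0$. Algorithm 1 has the following guarantees.*

*(a) For even $T\ge2$, $p_t\equiv1$ and suitable stepsizes,*

$$u_T\le D^2\Big(e^{-T/(2\kappa A)}+\frac{8\kappa^2b}T\Big).$$

*(b) Let $p\in(0,1)$ and $K=\max\{N/(1-p)^2,\ \kappa(A+b/p)/p\}$. If $p_t=p$ and $\gamma_t=\kappa/(pK)$ for all $t\ge t_0$, then*

$$u_{t_0+T}\le\Big(u_{t_0}+\frac{2\kappa^2}{p^2n^2}\Delta_{t_0}\Big)e^{-T/K}.$$

## VI. Optimal Rate and Communication

Let $T^*(\epsilon)$ be the least $T$ for which there is a finite $B$ such that, in every dimension, some $T$-round relay method of range $B$ has error at most $\epsilon$.

**Theorem 4 (Optimal rate).** *Let $\omega,\omega_M\ge1$, $\kappa\le n$ and $0<\epsilon\le c_0\,q^2D^2\theta/\log(2/\theta)$. Then, with absolute constants,*

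$$T^*(\epsilon)=\Theta\big(n\,\omega\,\omega_M\log(1+X)\big),\qquad X=\frac{\lambda^2D^2}{n^2\mu^2\epsilon}.$$

**Remark 1.** For $X\le1$, the optimum is of order $\omega\omega_M\lambda^2D^2/(n\mu^2\epsilon)$, which is (3) divided by $n$. In this regime the factors $1/\epsilon$, $\omega\omega_M$ and $\lambda^2/\mu^2$ of [1] are all necessary. Linear convergence takes over only after about $n\omega\omega_M$ rounds.

**Theorem 5 (Optimal constant).** *For all $\lambda,\omega,\omega_M>0$,*

$$\liminf_{\epsilon\to0}\frac{T^*(\epsilon)}{\log(1/\epsilon)}\ge n\,\omega\,\omega_M.$$

*If $\kappa\le n$ and $p:=\max\{2/(1+\omega),\sqrt{8/n}\}<1$, then also*

$$\limsup_{\epsilon\to0}\frac{T^*(\epsilon)}{\log(1/\epsilon)}\le\frac{n(1+\omega)(1+\omega_M)}{(1-p)^2}.$$

*The ratio of the two bounds tends to $1$ as $n,\omega,\omega_M\to\infty$.*

**Remark 2.** The slowdown requires both compressors and the averaging master. Each $R_i$ is the gradient of a $1$-smooth, $1/\kappa$-strongly convex function, so the results of [4], [6] apply to finding $z^*$. When $\omega_M=0$, the devices see $\bar y$ and can simulate DIANA's master. For $\lambda\le\mu$ and nonzero variances at least $1$, we obtain:

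| Setting | Rounds per unit of $\log(1/\epsilon)$ | Source |
|---|---|---|
| Averaging master, uplink compression only | $O(\omega)$ | [4] |
| Averaging master, downlink compression only | $O(\omega_M)$ | Theorem 3(a) |
| Master with memory, both directions | $O(\omega+\omega_M)$ | [6, Theorem 5.1] |
| Averaging master, both directions | $\Theta(n\omega\omega_M)$ | Theorem 4 |

**Remark 3.** A Rand-$k$ broadcast contains $d/(1+\omega_M)$ coordinates. For $\omega_M\ge1$ and $\epsilon\to0$, Corollary 1 shows that a linear relay method broadcasts $\Omega(n\omega d\log(1/\epsilon))$ coordinates. Without compression, $O(\kappa d\log(1/\epsilon))$ suffice by Theorem 3(a). For these methods, compressing both directions increases downlink traffic at high accuracy whenever $n\omega\gg\kappa$.

## VII. Conclusion and Future Direction

We have determined the best rate attainable with the master of compressed L2GD, for $\kappa\le n$ and $\omega,\omega_M\ge1$. Devices can remove the error neighborhood on their own. Doing so costs about $n\omega\omega_M$ rounds per constant factor of accuracy, and taking turns is asymptotically optimal.

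The lower bounds also hold for $\kappa>n$, and Theorem 1 covers small variances, but we do not claim tightness there. Our bounds for nonlinear devices concern the worst case under Assumption 1. They leave room for uplink and downlink compressors that are designed together. It also remains open how much memory the master needs in order to remove the factor $n$.

## Appendix: Proofs of the Lemmas and the Theorems

**Overview.** Part 1 collects technical facts and proves Lemmas 2 and 4. Part 2 proves the lower bounds, Part 3 analyzes Algorithm 1, and Part 4 combines the two.

### 1) Technical results

A noncentral chi-squared variable stochastically dominates the central one. Therefore $y\sim\mathcal N(m,\sigma^2I_d/d)$ with $d\ge5$ satisfies

$$\mathbb E\frac{\sigma^2}{\|y\|^2}\le\frac d{d-2},\qquad\mathbb E\frac{\sigma^4}{\|y\|^4}\le\frac{d^2}{(d-2)(d-4)}\le9. \tag{10}$$

An integer random variable $\Lambda$ with $\mathbb E|\Lambda|\le M$ satisfies

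$$\mathsf H(\Lambda)\le1+\log(1+2M). \tag{11}$$

Indeed, its cross-entropy against the distribution proportional to $(M/(M+1))^{|k|}$ is at most $\log(1+2M)+M\log(1+1/M)$.

**Proof of Lemma 2.** Let $\delta=e^{-2-2(1+\eta)J/d}$ and $\mathcal A=\{\|\hat W-W\|^2\le\delta\sigma^2\}$. Under $Q$, the conditional density of $W$ is at most $(2\pi\sigma^2/d)^{-d/2}$. A ball of squared radius $\delta\sigma^2$ has volume at most $(2\pi e\delta\sigma^2/d)^{d/2}$. So $Q(\mathcal A)\le(e\delta)^{d/2}$, and

$$\log\frac1{Q(\mathcal A)}\ge\frac d2+(1+\eta)J\ge(1+\eta)(J+\log2).$$

Data processing gives $J\ge P(\mathcal A)\log(1/Q(\mathcal A))-\log2$. Thus $P(\mathcal A)\le1/(1+\eta)\le1-\eta/2$. ∎

**Proof of Lemma 4.** Choose $r>0$ with $\rho:=(1+\omega)r^2\le\min\{1,\epsilon/(2\Gamma)\}$. Replace a message with $0<\|m\|<r$ by $rm/\|m\|$ with probability $\|m\|/r$, and by $0$ otherwise. This rounding, followed by $\mathcal C_i$, is unbiased with variance at most $\omega\|m\|^2+\rho$. The error is now at most $3\epsilon/2$.

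Project each output onto the ball of radius $\sqrt nD$ about the origin, which contains every $x_i^*$. This does not increase the error, and it ensures $\frac1n\|\hat x-x^*\|^2\le4nD^2$ always.

Finally, replace every message of norm above $2^Br$ by $0$. By Markov's inequality, this alters the run with probability at most $nT\Gamma/(4^Br^2)$. A large enough $B$, independent of $d$, makes the added error at most $\epsilon/2$. ∎

### 2) Lower bounds

**Proof of Lemma 1.** The offset contributes $\mathsf I(a_i;o\mid a_{-i})=\frac d2\log(1+\theta^2)\le\frac d2\theta^2$.

Consider one round. Write $\nu_j=\nu(m_j)$, $\boldsymbol\nu=(\nu_1,\dots,\nu_n)$, $\mathbf g=(g_1,\dots,g_n)$ and $\ell=\nu(\bar y)$. Given the data and the past,

$$\bar y\sim\mathcal N(\bar m,\sigma^2I_d/d),\qquad\bar m=\frac1n\sum_jm_j,\qquad\sigma^2=\frac\omega{n^2}\sum_j\nu_j.$$

If $\sigma=0$, then all messages and $Y$ vanish, and we define $\Lambda$ and the ratios below to be zero. Otherwise $\ell>0$ almost surely.

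Let $\mathcal F$ consist of $a_{-i}$ and the transcript before this round. By the chain rule, the round contributes

$$\mathsf I(a_i;\boldsymbol\nu\mid\mathcal F)+\mathsf I(a_i;\mathbf g\mid\mathcal F,\boldsymbol\nu)+\mathsf I(a_i;\ell\mid\mathcal F,\boldsymbol\nu,\mathbf g)+\mathsf I(a_i;Y\mid\mathcal F,\boldsymbol\nu,\mathbf g,\ell).$$

*First term.* The messages $m_j$ with $j\ne i$ are determined by $\mathcal F$, and $\nu_i$ takes at most $3+2B/\eta$ values. The term is at most $\log(3+2B/\eta)$.

*Second term.* It is zero, because $\mathbf g$ is independent of the data and the past.

*Third term.* We have $\|\bar m\|^2\le\frac1n\sum_j\|m_j\|^2\le3n\sigma^2/\omega$. By Jensen's inequality and (10), given the messages,

$$\mathbb E\Big|\log\frac{\|\bar y\|^2}{\sigma^2}\Big|\le\log\mathbb E\Big[\frac{\|\bar y\|^2}{\sigma^2}+\frac{\sigma^2}{\|\bar y\|^2}\Big]\le\log\Big(3+\frac{3n}\omega\Big).$$

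Given $\boldsymbol\nu$, the value $\ell$ is determined by the integer $\Lambda=\lfloor\eta^{-1}\log\|\bar y\|^2\rfloor-\lfloor\eta^{-1}\log\sigma^2\rfloor$. The term is thus at most $\mathsf H(\Lambda)$, and $\mathbb E|\Lambda|\le1+\eta^{-1}\log(3+3n/\omega)$. By (11), the first three terms sum to at most $\beta$.

*Fourth term.* Up to a vector determined by the conditioning, $Y$ equals $m_i/n+\sqrt{\omega_M\ell/d}\,g_0$. Here $g_0$ is independent of $a_i$ and the conditioning variables jointly. Mutual information is at most the expected divergence from any reference law that depends only on the conditioning. Using $\mathcal N(0,\omega_M\ell I_d/d)$, the term is at most

$$\mathbb E\,\frac{d\,\|m_i\|^2}{2n^2\omega_M\ell}.$$

Now sum over $i$. We have $\sum_i\|m_i\|^2/n^2\le e^\eta\sigma^2/\omega$ and $\ell\ge e^{-\eta}\|\bar y\|^2$. By (10), the round contributes in total at most

$$n\beta+\frac{d\,e^{2\eta}}{2\omega\omega_M}\cdot\frac d{d-2}\le\frac{d\,e^{3\eta}}{2\omega\omega_M}.$$

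The last step uses $2/(d-2)\le\eta/2$ and $2n\omega\omega_M\beta/d\le\eta/2$, both from (8). Sum over the rounds, divide by $n$, and add the contribution of the offset. ∎

**Proof of Theorem 1.** Fix the seed. Put $\alpha=\theta^2+e^{3\eta}\tau$ and $k=\max\{1,\lfloor1/(\alpha+2/n)\rfloor\}$. Then

$$\frac1{2(\alpha+2/n)}\le k\le\frac n2,\qquad k\alpha\le1+\alpha. \tag{12}$$

Let $S$ contain the $k$ devices with the smallest values of $\mathsf I(a_i;Z\mid a_{-i})$. The $a_j$ are independent, so for every set $S'\not\ni i$,

$$\mathsf I(a_i;Z\mid a_{S'})=\mathsf I(a_i;Z,a_{S'})\le\mathsf I(a_i;Z,a_{-i})=\mathsf I(a_i;Z\mid a_{-i}).$$

The chain rule and Lemma 1 now give

$$\mathsf I(a_S;Z,a_{-S})=\mathsf I(a_S;Z\mid a_{-S})\le\sum_{i\in S}\mathsf I(a_i;Z\mid a_{-i})\le\frac d2k\alpha.$$

Let $W=\sum_{i\in S}a_i\sim\mathcal N(0,ks^2I_d/d)$. For $j\notin S$, define

$$\hat W_j=\frac nq\big(\hat x_j-(1-q)a_j+o\big)-\sum_{l\notin S}a_l. \tag{13}$$

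This is a function of $(Z,a_{-S})$, and (6) gives $\hat x_j-x_j^*=\frac qn(\hat W_j-W)$.

Apply Lemma 2 with $P$ the joint law of $a_S$ and $(Z,a_{-S})$, and $Q$ the product of these two marginals. With probability at least $\eta/2-\eta/4$, Assumption 2 holds and

$$\|\hat x_j-x_j^*\|^2\ge q^2\theta^2v^2k\,e^{-2-(1+\eta)k\alpha}\ge e^{-6}q^2\theta^2v^2k\exp(-e^{4\eta}\tau).$$

This applies to at least $n/2$ devices $j$. Thus, for every seed, the expectation of $\frac1n\|\hat x-x^*\|^2$ on the event that Assumption 2 holds is at least $\eta/8$ times the right side. Averaged over the seed, this expectation is at most $\mathrm{Err}$. Substituting $v^2=\eta D^2/8$ and (12) gives (9). ∎

**Proof of Corollary 1.** Let $\epsilon>0$ bound the error of the linear method on the quadratics $\frac\mu2\|x-a_i\|^2$ that satisfy Assumption 2, in the given dimension and with the given compressors.

For a fixed seed, each vector in the run is a linear combination of $a_1,\dots,a_n$ and the compression errors made so far. These errors are centered and pairwise orthogonal in $L^2$. By induction over compressor calls, each second moment has the form $\sum_{j,l}M_{jl}\langle a_j,a_l\rangle$. The symmetric matrix $M$ depends only on the coefficients, $\omega$ and $\omega_M$.

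Let $M$ now denote the matrix of the mean squared error, averaged over the seed. Let $M^*\succ0$ be the matrix of $\frac1n\|x^*\|^2$. Taking collinear $a_i$ shows that $M\preceq(\epsilon/D^2)M^*$.

Run the same coefficients in any dimension, with any unbiased compressors of variance at most $\omega\|x\|^2+\rho$ on the uplink and $\omega_M\|x\|^2$ on the downlink. The same induction bounds each second moment by its quadratic form plus a constant times $\rho$. The constant does not depend on $d$.

Lemma 4 therefore gives a method with error at most $2\epsilon$ on these quadratics and range independent of $d$. The proof of Theorem 1 uses only such quadratics. Taking $d$ as in (8) shows that $2\epsilon$ is at least the right side of (9). ∎

**Proof of Theorem 2.** Use the hard instance with $\eta=1$, and fix the seed. Take the compressors

$$\mathcal C_i(x)=x+\frac{\|x\|}{\sqrt d}g_i,\qquad\mathcal C_M(x)=\frac\zeta{p_0}\Big(x+\frac{\|x\|}{\sqrt d}g_0\Big),$$

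where $\zeta$ is an independent Bernoulli variable with mean $p_0=2/(1+\omega_M)$. They satisfy Assumption 1.

*Step 1: some device has little influence.* In a given round, put $y_j=\mathcal C_j(m_j)/n$ and $w_j=\|y_j\|^2/\|\bar y\|^2$. Set $w_j=0$ if all messages vanish. Otherwise, given the messages,

$$\mathbb E\|\mathcal C_j(m_j)\|^4=(4+6/d)\|m_j\|^4\le6\|m_j\|^4.$$

Cauchy–Schwarz and (10) then give $\mathbb Ew_j\le8\|m_j\|^2/\sum_l\|m_l\|^2$. It follows that $\sum_j\mathbb E\sum_t\zeta^tw_j^t\le8p_0T\le n/32$. Fix a device $i$ with

$$\mathbb E\sum_t\zeta^tw_i^t\le\frac1{32}. \tag{14}$$

Call round $t$ *loud* if $\zeta^tw_i^t>1/4$. By (14), a loud round occurs with probability at most $1/8$.

*Step 2: removing that device.* Consider three laws of the data $(a,o)$ and the records $((y_j^t)_j,\zeta^t,Y^t)_t$. The devices follow the same rules under all three.

- Under $P$, the master behaves normally.
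- Under $Q$, it always compresses $\bar y'=\bar y-y_i$ instead of $\bar y$.
- Under $P'$, it compresses $\bar y$ before the first loud round and $\bar y'$ from that round on.

Loudness is determined before $Y^t$ is drawn. So $P$ and $P'$ can be coupled to agree until the broadcast of the first loud round, and their total variation distance is at most $1/8$.

The transition laws of $P'$ and $Q$ differ only for broadcasts with $\zeta=1$ that precede the first loud round. In such a round, either all messages vanish and the two laws agree, or $\|\bar y'\|\ge\|\bar y\|/2>0$ almost surely. In the second case, put $\chi=\|\bar y\|^2/\|\bar y'\|^2$. Then

$$\chi-1-\log\chi\le\chi+\chi^{-1}-2=\big(\|\bar y\|-\|\bar y'\|\big)^2\Big(\frac1{\|\bar y\|}+\frac1{\|\bar y'\|}\Big)^2\le9w_i.$$

The divergence between the two Gaussian laws of the broadcast is therefore

$$\frac d2\Big(\frac{\|y_i\|^2}{\|\bar y'\|^2}+\chi-1-\log\chi\Big)\le\frac{13}2d\,w_i.$$

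The rounds before the first loud one have the same law under $P'$ and $P$. The chain rule and (14) give $\mathrm{KL}(P'\|Q)\le d/4$.

*Step 3: the error.* Under $Q$, everything the other devices see is conditionally independent of $a_i$ given $(a_{-i},o)$. Given all these variables, $a_i$ is Gaussian with covariance $\frac{s^2}{1+\theta^2}I_d/d$.

For $j\ne i$, define $\hat W_j$ by (13) with $S=\{i\}$. By Lemma 2, $\|\hat W_j-a_i\|^2>e^{-3}s^2/2$ with $P'$-probability at least $1/2$. Under $P$, this event and Assumption 2 hold together with probability at least $1/2-1/8-1/4=1/8$. On this event, $\|\hat x_j-x_j^*\|^2\ge e^{-3}q^2\theta^2D^2/16$. Summing over $j\ne i$ and averaging over the seed proves the claim. ∎

### 3) Convergence of Algorithm 1

**Proof of Lemma 3.** Condition on the current state, and note that $\sum_ih_i=0$ always. In a joint round, $\mathbb EY=R(z)$. Independence of the compressors and (5) give

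$$\mathbb E\|Y\|^2\le(1+\omega_M)\Big(\|R(z)\|^2+\frac\omega{n^2}\sum_i\|R_i(z)-h_i\|^2\Big)\le A\,G(z)+\frac bn\sum_i\|h_i-h_i^*\|^2.$$

Expanding $\|z-\gamma Y-z^*\|^2$ gives the first inequality.

In a solo round, the silent devices contribute $\mathcal C_i(0)=0$. Given $j$, we have $\mathbb EY=R_j(z)-h_j$ and $\mathbb E\|Y\|^2\le V\|R_j(z)-h_j\|^2$. Expanding the square,

$$\mathbb E\Big\|h_j+\frac YV-h_j^*\Big\|^2\le\Big(1-\frac1V\Big)\|h_j-h_j^*\|^2+\frac1V\|R_j(z)-h_j^*\|^2.$$

The update adds $Y/V$ to $h_j$ and then projects orthogonally onto $\{h:\sum_ih_i=0\}$. This subspace contains $h^*$, so the projection does not increase the distance to $h^*$. Averaging over $j$ and using (5) gives the second inequality. ∎

**Proof of Theorem 3.** (a) We use a two-stage schedule as in [19]. The shifts stay at zero, so for $\gamma_t\le1/A$, Lemma 3 and (5) give

$$u_{t+1}\le(1-\gamma_t/\kappa)u_t+\gamma_t^2bD^2.$$

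Write $T=2M$ and $k_0=\kappa A$. After $M$ rounds with stepsize $1/A$,

$$u_M\le D^2\big(e^{-M/k_0}+\kappa^2b/k_0\big).$$

In the $k$-th of the remaining rounds, use stepsize $2\kappa/(2k_0+k)$. Then

$$(2k_0+k)^2u_{M+k}\le(2k_0+k-1)^2u_{M+k-1}+4\kappa^2bD^2.$$

Summing over $k$ yields

$$(2k_0+M)^2u_T\le4k_0^2D^2e^{-M/k_0}+4(k_0+M)\kappa^2bD^2,$$

which implies (a).

(b) Let $\Psi_t=u_t+\phi\Delta_t$ with $\phi=\gamma^2bN/(1-p)$. Lemma 3 gives

$$\Psi_{t+1}\le u_t-p\gamma\big(2-\gamma(A+b/p)\big)G_t+\Big(1-\frac{(1-p)^2}N\Big)\phi\Delta_t.$$

By the choice of $K$, we have $\gamma(A+b/p)\le1$, $p\gamma G_t\ge u_t/K$ and $(1-p)^2/N\ge1/K$. Hence $\Psi_{t+1}\le(1-1/K)\Psi_t$. Finally, $\phi\le\kappa^2b/(p^2N)\le2\kappa^2/(p^2n^2)$. ∎

**Finite range.** Algorithm 1 meets the hypotheses of Lemma 4. Relaxing the uplink variance by $\rho$ leaves $\mathbb EY$ unchanged and adds at most $(1+\omega_M)\rho$ to each bound on $\mathbb E\|Y\|^2$. For fixed $T$, the bounds above then grow by at most a constant times $\rho$. Moreover, $\mathbb E\|m_i^t\|^2\le2n^3(u_t+\Delta_t)$ by (5), and the recursions bound $u_t$ and $\Delta_t$. None of these constants depends on $d$. To prove $T^*(\epsilon)\le T$, it therefore suffices that Theorem 3 give $q^2u_T\le\epsilon/2$.

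### 4) Optimal rate and communication

**Proof of Theorem 4.** Here $\theta=\kappa/n\in[1/n,1]$ and $n\omega\omega_M\le N\le4n\omega\omega_M$. Put $E=q^2D^2/\epsilon$. Then $X=\theta^2E$, and the hypothesis on $\epsilon$ reads $\log(2/\theta)\le c_0\theta E$.

*Lower bound.* Apply Theorem 1 with $T=T^*(\epsilon)$, $\eta=1$ and $d$ as in (8). Suppose first that $\tau\le\theta^2+1/n$. Then $\tau\le2$ and $\theta^2+1/n+\tau\le4\theta$, so (9) gives $\epsilon\ge c'q^2D^2\theta$. This contradicts the hypothesis when $c_0$ is small.

So $\tau>\theta^2+1/n$, and (9) gives $\tau e^{55\tau}\ge cX/2$. Since $e^{56\tau}-1\ge\tau e^{55\tau}$,

$$56\tau\ge\log(1+cX/2)\ge\frac c2\log(1+X).$$

*Upper bound.* We need $u_T\le D^2/(2E)$. Since $A\le2V$ and $b\le2V/n$, Theorem 3(a) gives

$$u_T\le D^2\Big(e^{-T/(4\theta N)}+\frac{16\theta^2N}T\Big). \tag{15}$$

Suppose $X\le1$. For $c_0\le1/4$, the inequality $\log(2y)\le2y/e$ gives

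$$\log(4E)=\log(2\theta E)+\log(2/\theta)\le\theta E.$$

For even $T\ge64NX$, each term in the parentheses of (15) is then at most $1/(4E)$. Also $NX\ge V\theta E\ge1$, so $T=O(NX)$ suffices.

Suppose $X>1$. First run schedule (a) for an even number $t_0\in[N,N+2]$ of rounds. By (15) and $e^{-y}\le2/y^2$, we have $u_{t_0}\le48\theta^2D^2$, while $\Delta_{t_0}\le D^2$. Continue with schedule (b) and $p=1/2$, for which $K\le8N$. This gives

$$u_{t_0+T}\le56\,\theta^2D^2e^{-T/(8N)},$$

so $T=\lceil8N\log(112X)\rceil$ further rounds suffice. In both cases the total is $O(N\log(1+X))$. ∎

**Proof of Theorem 5.** Fix all parameters except $\epsilon$. Taking logarithms in (9) with $T=T^*(\epsilon)$ gives

$$\log(1/\epsilon)\le e^{4\eta}\tau+\log(2+\tau)+O(1).$$

Letting $\epsilon\to0$ and then $\eta\to0$ proves the lower bound.

For the upper bound, the choice of $p$ and the condition $\kappa\le n$ give

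$$\frac{\kappa(A+b/p)}p\le\frac{n(1+\omega_M+2b/p)}p\le N\Big(\frac1{p(1+\omega)}+\frac4{np^2}\Big)\le N.$$

Theorem 3(b) with $t_0=0$ therefore applies with $K=N/(1-p)^2$, which is the stated bound. ∎
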